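\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\cef}{\mathrm{cef}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Computational limits for log-concave density estimation\\ in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-concave maximum likelihood estimator minimizes a non-smooth convex function, for which Chen, Mazumder and Samworth obtained an error of order $1/T$, up to logarithmic factors, after $T$ iterations. We study how far this can be improved. We show that any system of $N$ strict homogeneous linear inequalities in $N$ non-negative unknowns can be written into $O(N^2)$ equally weighted points in the plane, with ties allowed, so that every log-concave density with a larger likelihood than the uniform density on their convex hull reveals a solution. In three dimensions, $O(M\log^2M)$ points suffice for a system with $M$ non-zero coefficients. The loss in accuracy is polynomial, and the points can be made distinct when a lower bound on the margin of the system is given. Computing the estimator to high accuracy is therefore at least as hard as dense linear programming in the plane, and as sparse linear programming in three dimensions. Moreover, unless $\mathrm{PSPACE}=\mathrm{EXP}$, no deterministic method with parallelizable iterations reaches error $n^{-\gamma}$ on all sets of $n$ points in the plane within polylogarithmically many iterations, for any $\gamma>0$. Finally, we give an example on which the algorithm of Chen, Mazumder and Samworth, with fixed tuning parameters, does not converge at rate $o(1/T)$.
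\end{abstract}

\section{Introduction}

Shape constraints allow a density to be estimated without choosing a bandwidth or a penalty, and log-concavity is among the most widely studied of them \citep{samworth}. The price is computational. On the real line, active set methods find the log-concave maximum likelihood estimator (MLE) quickly \citep{dr}. In two or more dimensions, the original algorithm of \citet{css} is slow at moderate sample sizes, and several replacements have been proposed. \citet{km} discretize the problem, \citet{rs} solve a non-convex approximation, and \citet{axelrod} give an algorithm whose running time is polynomial in the sample size, the dimension and the inverse accuracy. \citet{cms} combine smoothing with numerical integration on grids of increasing size, and prove that the error after $T$ iterations is of order $1/T$, up to logarithmic factors. This paper establishes limits on further progress.

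To state the problem, let $\bx_1,\ldots,\bx_n\in\R^d$ have a convex hull $C_n$ of volume $\Delta>0$. For $\bx\in C_n$, let $E(\bx)$ be the set of probability vectors $\bm\alpha\in\R^n$ with $\sum_i\alpha_i\bx_i=\bx$. For $\bphi\in\R^n$, put
\begin{equation}\label{eq:f}
\cef[\bphi](\bx):=\min_{\bm\alpha\in E(\bx)}\bm\alpha^\top\bphi,\qquad
f(\bphi):=\frac1n\sum_{i=1}^n\phi_i+\int_{C_n}e^{-\cef[\bphi](\bx)}\,d\bx .
\end{equation}
The MLE is unique and equals $e^{-\cef[\bphi^*]}$ on $C_n$, where $\bphi^*$ minimizes $f$ \citep{css,dss}. We call $\bphi$ an \emph{$\epsilon$-minimizer} if $f(\bphi)-f(\bphi^*)\le\epsilon$. The uniform density on $C_n$ corresponds to $\bar\bphi:=(\log\Delta)\bm1$, and $f(\bar\bphi)=1+\log\Delta$.

\citet{cms} compare their guarantee with oracle lower bounds for general convex functions \citep{ny,abrw}. Those bounds do not apply to \eqref{eq:f}, which is a special function determined by $nd$ numbers that the algorithm can read. When $d$ grows, even the volume $\Delta$ is hard to compute \citep{df}, but this says nothing about the small dimensions in which the estimator is used. There, we know of no earlier result that excludes a method with cheap iterations and geometric convergence at a rate independent of $n$. We show that such a method would be a fast solver for general linear programs.

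In Section~\ref{sec:structure}, we show how to prescribe the behaviour of $f$ near $\bar\bphi$ with equally weighted data. Section~\ref{sec:encode} contains our main constructions, which write a dense system of linear inequalities into a planar data set of linear size, and a sparse system into a three-dimensional data set of nearly linear size. In both cases, any improvement on the uniform density solves the system. In Section~\ref{sec:lower}, we deduce conditional lower bounds on running times and iteration counts, and we prove unconditionally that the exponent in the rate $1/T$ is exact for the algorithm of \citet{cms}. Section~\ref{sec:beyond} treats related estimators. All of these results concern worst-case data, and they leave room for other algorithms to attain better polynomial rates. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation:} We write $[n]:=\{1,\ldots,n\}$ and $y_+:=\max(y,0)$, and $\be_1$ is the first coordinate vector. Inequalities between vectors hold in every coordinate. The dimension $d$ is fixed, and implied constants may depend on it. The notation $\tilde O$ hides powers of the logarithms of the problem size and the inverse accuracy. Running times count arithmetic operations, comparisons and integer parts. A map is in NC if it is computed by uniform Boolean circuits of polynomial size and polylogarithmic depth.

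\section{Understanding the objective near the uniform density}\label{sec:structure}

Until Section~\ref{sec:ties}, we allow ties among the data. For a continuous function $\varphi$ on $C_n$, let
\[
\cD(\varphi):=\sum_{i=1}^n\varphi(\bx_i)-\frac n\Delta\int_{C_n}\varphi .
\]
Improving on the uniform density amounts to finding a convex function on which $\cD$ is negative.

\begin{proposition}\label{prop:linear}
(a) For every $\bphi\in\R^n$,
\[
f(\bphi)-f(\bar\bphi)\ge\frac1n\sum_{i=1}^n\phi_i-\frac1\Delta\int_{C_n}\cef[\bphi]\ge\frac{\cD(\cef[\bphi])}n .
\]
(b) If $g:C_n\to[0,G]$ is continuous and convex, and $\cD(g)<0$, then $f(\bar\bphi)-f(\bphi^*)\ge\cD(g)^2/(2n^2G^2)$.
\end{proposition}

We have little direct control over $\cD$: its positive part gives the same weight to every observation, and its negative part is spread evenly over a convex set. The following structure describes what can nevertheless be arranged.

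\begin{definition}\label{def:frame}
A \emph{frame of size $m\in\mathbb N$} consists of:

\noindent(i) a $d$-dimensional polytope $K$ and a triangulation $\cT$ of $K$, with vertex set $V$, in which every $d$-simplex has volume at least $\vol(K)/m$;

\noindent(ii) a family of planar convex quadrilaterals $Q$, each the union of two triangles of $\cT$, with no triangle used twice;

\noindent(iii) for each $Q$, a linear combination $F_Q(\varphi)$ of the values of $\varphi$ at the corners of $Q$, which vanishes for affine $\varphi$ and whose coefficients have absolute sum at most $2$;

\noindent(iv) a functional $L(\varphi)=\sum_{v\in V}L_v\varphi(v)$ with $\sum_vL_v=0$ and $\max_v|L_v|\le1$.

\noindent A convex function on $K$ is \emph{admissible} if it is affine on every simplex of $\cT$ and on every $Q$.
\end{definition}

\begin{proposition}\label{prop:realize}
Given a frame of size $m$, there are $n=(d+1)^4m$ points with convex hull $K$, including all points of $V$, such that
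\begin{equation}\label{eq:realize}
\cD(\varphi)\ge L(\varphi)+\sum_Q|F_Q(\varphi)|
\end{equation}
for every continuous convex $\varphi$ on $K$, and $\cD(g)=L(g)$ for every admissible $g$.
\end{proposition}

Thus the likelihood imposes an absolute value penalty on bending any of the quadrilaterals. The bound \eqref{eq:realize} holds for all convex functions, so we shall not need to know the subdivision induced by the output of an algorithm. The sample size is governed by the smallest simplex, so an efficient frame must have few simplices, none of them small.

\section{Writing linear inequalities into a data set}\label{sec:encode}

Let $B$ be a matrix with $N$ columns. We say that $B$ has \emph{$b$ bits} if its entries are integer multiples of $2^{-b}$ in $[-1,1]$. A \emph{solution} for $B$ is a vector $\bz\ge\bm0$ with $B\bz>\bm0$. One exists if and only if the \emph{margin}
\[
\mu(B):=\max\Bigl\{\min_i(B\bz)_i:\bz\ge\bm0,\ \bm1^\top\bz=1\Bigr\}
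\]
is positive.

This problem contains linear programming. Consider a system $W\bm y\le\bm h$ in $N$ unknowns $\bm y\ge\bm0$, scaled so that its entries lie in $[-1,1]$ and it includes the rows $y_j\le1$. For $\varepsilon\in(0,1]$, put
\begin{equation}\label{eq:lp}
B:=\tfrac12\bigl(\,\bm h+\varepsilon\bm1\ \ \ {-W}\,\bigr).
\end{equation}
If the system is feasible, then $\mu(B)\ge\varepsilon/(2N+2)$. Conversely, every solution $(z_0,\bz)$ for $B$ has $z_0>0$, and $\bz/z_0$ violates no row by more than $\varepsilon$. A linear objective can be handled by bisection.

Our data sets lie in $\R\times[0,\infty)^{d-1}$, and the solution is read off along the first coordinate axis. Given integers $k_1,\ldots,k_N$ with $(k_j\pm1)\be_1\in C_n$, define $\bz(\varphi)\in\R^N$ by
\[
z_j(\varphi):=\varphi\bigl((k_j+1)\be_1\bigr)-2\varphi(k_j\be_1)+\varphi\bigl((k_j-1)\be_1\bigr).
\]
The axis meets $C_n$ in a face, so $\bz(\cef[\bphi])$ is obtained from a univariate lower convex hull in $\tilde O(n+N)$ operations.

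\begin{definition}
A data set \emph{encodes $B$ with gain $\kappa>0$} if, for specified $k_1,\ldots,k_N$,

\noindent(a) $\bz(\cef[\bphi])$ is a solution for $B$ whenever $f(\bphi)<f(\bar\bphi)$;

\noindent(b) $f(\bar\bphi)-f(\bphi^*)\ge\kappa\,\mu(B)^2$ whenever $\mu(B)>0$.
\end{definition}

In particular, the MLE of such a data set is uniform if and only if $B$ has no solution.

\subsection{Dense systems in the plane}

\begin{theorem}\label{thm:plane}
Let $d\ge2$. Every $N\times N$ matrix with $b$ bits is encoded by $n=O(N^2)$ points in $\R^d$, with a gain satisfying $1/\kappa=O(N^8)$. The points have rational coordinates with $O(b+\log n)$ bits. They can be computed in $O(n)$ operations, and also in NC.
\end{theorem}

For $d=2$, the frame is a square grid in which each entry of $B$ displaces one vertex by at most a quarter of the spacing. An admissible function has a crease along each of the resulting zigzag lines, and the strength of the crease is constant along the line. These strengths are the unknowns, and convexity across the straight grid lines expresses the inequalities.

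\subsection{Sparse systems in three dimensions}

In the plane, every unknown crosses every inequality, whether or not it appears there. One more dimension removes this cost.

\begin{theorem}\label{thm:space}
Let $d\ge3$. Every matrix with $b$ bits, $M\ge2$ non-zero entries and no zero row or column is encoded by $n=O(M\log^2M)$ points in $\R^d$, with a gain satisfying $1/\kappa=\tilde O(M^8)$. The points have rational coordinates with $O(b+\log n)$ bits, and can be computed in $\tilde O(M)$ operations.
\end{theorem}

For $d=3$, the convex hull is a tetrahedron, cut by $O(\log M)$ triangles that share one of its edges like the pages of a book. The unknowns are second differences along this edge. One page can enforce many equations between them, provided that the equations are nested or disjoint, and a permutation network arranges an arbitrary sparse system in this way. No simplex is much smaller than the average, which is what allows equal weights.

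\subsection{Removing ties}\label{sec:ties}

\citet{cms} assume that the observations are distinct. This costs nothing once a lower bound on the margin is given.

\begin{proposition}\label{prop:ties}
In Theorem~\ref{thm:plane} or~\ref{thm:space}, let $\delta\in(0,1]$ be a power of two and let $n'$ be a multiple of $n$. The data can be replaced by $n'$ distinct points, whose coordinates have $O(b+\log(n'/\delta))$ bits, with the following property. If $\mu(B)\ge\delta$, then $\bz(\cef[\bphi])$ is a solution for $B$ for every $(\kappa\delta^2/4)$-minimizer $\bphi$. The replacement takes $\tilde O(n')$ operations, and can also be done in NC.
\end{proposition}

\subsection{Related literature}

The closest geometric work is that of \citet{rsu}. They show that every regular subdivision arises from the MLE for suitable weights, and that the MLE is uniform exactly when the weights lie in the cone over the secondary polytope (their Theorem~3.7 and Corollary~3.9). Proposition~\ref{prop:linear} is a quantitative form of this optimality condition, which is also related to the convex ordering in \citet{dss}. Our proof of Proposition~\ref{prop:realize} starts from the same weights, namely the volumes of the stars of a triangulation.

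Reductions from linear programming are known for two-commodity flow \citep{itai,dkz}, for transportation problems \citep{do}, and for function fitting with second-order constraints on a prescribed directed graph \citep{dgrw}. In those problems, the constraints or their bounds are part of the input, whereas in \eqref{eq:f} only the locations of the points can be chosen. We borrow from this literature the splitting of a system into equations with at most three terms. The use of flat faces to make the lines through edges of a polygon concurrent is familiar from universality theorems for polytopes \citep{rg}. Using interactive proofs for EXP to limit the space complexity of approximate linear programming is in the spirit of \citet{krr}.

\section{Lower bounds on the optimization error}\label{sec:lower}

\subsection{Running time}

\begin{theorem}\label{thm:time}
Let $a\ge1$ and $c\ge0$. Suppose that an algorithm finds an $\epsilon$-minimizer in time $\tilde O(n^a\epsilon^{-c})$ for all sets of $n$ distinct points in $\R^d$ whose coordinates have $O(\log(n/\epsilon))$ bits. Let $B$ have $M$ non-zero entries, $O(\log(M/\delta))$ bits and margin at least $\delta$. Then a solution for $B$ can be found

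\noindent(a) in time $\tilde O(N^{2a+8c}\delta^{-2c})$, if $d\ge2$ and $B$ is $N\times N$;

\noindent(b) in time $\tilde O(M^{a+8c}\delta^{-2c})$, if $d\ge3$.

\noindent If the algorithm is randomized, then the conclusions hold with the same success probability.
\end{theorem}

Take $c=0$ and apply \eqref{eq:lp}. A nearly linear algorithm for the bivariate MLE would solve dense linear programs to high accuracy in time $\tilde O(N^2)$, which is the time needed to read them; compare the matrix multiplication time of \citet{cls}. For $d\ge3$, the exponent is preserved exactly. For example, a method with iterations of cost $\tilde O(n)$ and error $n^{O(1)}\exp(-T/n^{1-\gamma})$, where $\gamma\in(0,1]$, would solve sparse linear programs in time $\tilde O(M^{2-\gamma})$. We know of no such algorithm even for sparse linear equations, where the recent bound of \citet{kelner} is quadratic. Similarly, a method whose first $T$ iterations cost $\tilde O(nT^{j})$ and whose error is $n^aT^{-k}$ would give time $\tilde O\bigl(M(M^{a+8}\delta^{-2})^{j/k}\bigr)$. Letting $k$ grow with $a$ and $j$ fixed would therefore give almost linear time linear programming at every inverse polynomial accuracy.

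\subsection{Number of iterations}

The improvement of \citet{cms} over the rate $1/\sqrt T$ of \citet{dbw} comes from spending more work on each iteration, in a form that can be done in parallel. One might hope to obtain much faster convergence from still larger grids. The next result limits this approach, even at accuracies that are coarse by statistical standards.

\begin{theorem}\label{thm:depth}
Let $d\ge2$ and $\gamma>0$. Suppose that a deterministic algorithm with working space $(\log n)^{O(1)}$ finds an $n^{-\gamma}$-minimizer for all sets of $n$ distinct points in $\R^d$ whose coordinates have $O(\log n)$ bits. Then $\mathrm{PSPACE}=\mathrm{EXP}$.
\end{theorem}

Call an iterative method \emph{parallel} if, on such data, its initialization and its $t$th iteration are computed by deterministic uniform circuits of size polynomial in $n+t$ and depth polylogarithmic in $n+t$. The definition is modelled on a finite-precision implementation of Nesterov smoothing with Riemann grids, started at $\bar\bphi$. It allows grids of any polynomial size, as well as the linear algebra in a Newton step. Circuits of polylogarithmic depth can be evaluated in polylogarithmic space \citep{borodin}, so Theorem~\ref{thm:depth} has the following immediate consequence.

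\begin{cor}
Let $d\ge2$ and suppose that $\mathrm{PSPACE}\ne\mathrm{EXP}$. No parallel method reaches error $n^{-\gamma}$ in $(\log n)^{O(1)}$ iterations on all such data sets, for any $\gamma>0$. In particular, none has an error bound of the form $n^a\exp(-T^c/\log^an)$ with constants $a,c>0$.
\end{cor}

These two statements do not cover randomized methods. For the exact problem, we have a further result.

\begin{cor}\label{cor:P}
For $d\ge2$, deciding whether the log-concave MLE of a rational data set, with ties allowed, is uniform is P-hard under NC reductions.
\end{cor}

For $d=1$, this decision problem is in NC: by Proposition~\ref{prop:linear}, it suffices to check that $\cD$ is non-negative on $\pm x$ and on the functions $(x-x_i)_+$. Thus the plane is the first dimension in which the difficulty appears.

\subsection{The rate of the smoothing algorithm}

Finally, we consider Algorithm~1 of \citet{cms} itself. It uses one of two smoothings $\ell_u$ of $f$. Nesterov smoothing replaces $\cef[\bphi](\bx)$ in \eqref{eq:f} by
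\[
\min_{\bm\alpha\in E(\bx)}\Bigl\{\bm\alpha^\top\bphi+\frac u2\|\bm\alpha-\bm1/n\|^2-\frac u2\Bigr\},
\]
and randomized smoothing takes $\ell_u(\bphi)=\E f(\bphi+u\bm Z)$, with $\bm Z$ uniform on the unit ball. Let $P_\Phi$ be the projection onto a cube $\Phi=[\phi_-,\phi_+]^n$ containing $\bphi^*$, where $\phi_-<\phi_+$. Put $\theta_0=1$ and $\theta_{t+1}=2/(1+\sqrt{1+4/\theta_t^2})$. With the parameter sequences of their Theorem~1, and for constants $u,\eta>0$, the algorithm starts three sequences at $\bphi_0$ and sets
\begin{gather*}
\bm g_t=\nabla\ell_{\theta_tu}(\bphi^{(y)}_t)+\bm r_t,\qquad
\bphi^{(z)}_{t+1}=P_\Phi\Bigl(\bphi_0-\eta\theta_{t+1}\sum_{\tau<t}\bm g_\tau/\theta_\tau\Bigr),\\
\bphi^{(x)}_{t+1}=(1-\theta_t)\bphi^{(x)}_t+\theta_t\bphi^{(z)}_{t+1},\qquad
\bphi^{(y)}_{t+1}=(1-\theta_{t+1})\bphi^{(x)}_{t+1}+\theta_{t+1}\bphi^{(z)}_{t+1}.
\end{gather*}
Here $\eta$ combines their step size constants, and $\bm r_t$ is the error of numerical integration. Their Assumption~2 gives $\E\|\bm r_t\|^2=O(1/m_t)$ for a grid of size $m_t$.

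\begin{proposition}\label{prop:exact}
Let $d=1$ and let the data be $-1,0,1$. Fix either smoothing, any $\bphi_0$ and any $u,\eta>0$, and suppose that $\E\|\bm r_t\|^2=O(t^{-\gamma})$ for some $\gamma>0$. Then, almost surely,
\[
\limsup_{T\to\infty}\,T\bigl\{f(\bphi_T^{(x)})-f(\bphi^*)\bigr\}>0 .
\]
\end{proposition}

The result includes exact gradients, and its proof is unchanged if the sum above runs over $\tau\le t$.

\section{Other shape constraints}\label{sec:beyond}

\citet[Section~5]{cms} extend their framework to objectives of the form
\[
f_\Psi(\bphi):=\frac1n\sum_{i=1}^n\Psi_0(\phi_i)+\int_{C_n}\Psi_1\bigl(\cef[\bphi](\bx)\bigr)\,d\bx .
\]
Our constructions use only the first-order behaviour at the uniform density, so they also apply here.

\begin{proposition}\label{prop:beyond}
Let $\Psi_0,\Psi_1:\R\to(-\infty,\infty]$ be convex, and twice continuously differentiable near a point $y_0$ with $\Psi_0'(y_0)=-\Psi_1'(y_0)>0$. Rescale the second coordinate of the data so that $\Delta=1$. Then Theorems~\ref{thm:plane} and~\ref{thm:space} hold with $f_\Psi$, $y_0\bm1$ and $\inf f_\Psi$ in place of $f$, $\bar\bphi$ and $f(\bphi^*)$, with constants that also depend on $\Psi_0$ and $\Psi_1$.
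\end{proposition}

This covers the $s$-concave MLE for $s\in(0,1]$, where $\Psi_1(y)=(-y)^{1/s}$, $\Psi_0=-\log\Psi_1$ and $y_0=-1$. It also covers the R\'enyi estimators of \citet{km} for $s\in(-1,\infty)\setminus\{0\}$. For these, $\Psi_0(y)=y$, $y_0=-\mathrm{sign}(s)$, and $\Psi_1(y)=|y|^{1+1/s}/|1+1/s|$ on the half-line containing $y_0$.

\appendix
\section{Proofs}\label{sec:proofs}

We use two standard facts about a continuous function that is affine on each cell of a polyhedral subdivision of a convex set. It is convex if it is convex across every interior facet, and in that case it is the maximum of its affine pieces.

\subsection{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:realize}}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For (a), integrate the tangent inequality $e^{-y}\ge(1+\log\Delta-y)/\Delta$ and use $\phi_i\ge\cef[\bphi](\bx_i)$. For (b), let $s\ge0$ and $\phi_i=\log\Delta+sg(\bx_i)$. Then $\cef[\bphi]\ge\log\Delta+sg$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
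\begin{equation}\label{eq:step}
f(\bphi)\le\log\Delta+\frac sn\sum_{i=1}^ng(\bx_i)+\frac1\Delta\int_{C_n}e^{-sg}\le f(\bar\bphi)+\frac{s\cD(g)}n+\frac{s^2G^2}2 .
\end{equation}
Take $s=-\cD(g)/(nG^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
For continuous convex $\varphi$, let $\varphi_\cT$ agree with $\varphi$ on $V$ and be affine on each simplex. Put $h:=\varphi_\cT-\varphi$. This function is non-negative, vanishes on $V$ and is concave on each simplex.

\medskip\noindent\textbf{Step 1: Real weights.} One diagonal of $Q$ is the common edge of its two triangles. Let $o_Q$ be the point at which the other diagonal crosses it, and let $\hat\varphi$ be the linear interpolant of $\varphi$ along that other diagonal. The corners of $Q$ have only one affine dependence, up to scaling. Hence, after changing the sign of $F_Q$ if necessary,
\[
F_Q(\varphi)=c_Q\{\hat\varphi(o_Q)-\varphi_\cT(o_Q)\}\quad\text{for some }c_Q\in[0,1].
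\]
Since $\hat\varphi(o_Q)\ge\varphi(o_Q)$, we have $F_Q(\varphi)\ge-h(o_Q)$, and so
\begin{equation}\label{eq:abs}
F_Q(\varphi)\ge|F_Q(\varphi)|-2h(o_Q).
\end{equation}
Define weights $w_v$ by the identity
\[
\sum_{v\in V}w_v\varphi(v)=\frac n{\vol(K)}\int_K\varphi_\cT+L(\varphi)+\sum_QF_Q(\varphi).
\]
They sum to $n$. Suppose that $v$ lies in $n_v\ge1$ simplices of dimension $d$. Each contributes at least $n/\{m(d+1)\}=(d+1)^3$ to $w_v$, while $v$ is a corner of at most $d^2n_v$ quadrilaterals. Therefore
\[
w_v\ge(d+1)^3n_v-1-d^2n_v\ge1+dn_v .
\]

\noindent\textbf{Step 2: Rounding.} Choose a rooted spanning tree of the edge graph of $\cT$. Let $\vartheta_v$ be the fractional part of the total weight of the subtree rooted at $v$; it is zero at the root. For each other vertex $v$, with parent $v'$, place one data point at $\vartheta_vv+(1-\vartheta_v)v'$. Then place
\[
w_v-\vartheta_v-\sum_{\text{children }\tilde v\text{ of }v}(1-\vartheta_{\tilde v})
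\]
data points at each vertex $v$. This number is an integer, by the definition of $\vartheta$. It is at least one, because $v$ lies on at most $dn_v$ edges. By construction, $\sum_i\varphi_\cT(\bx_i)=\sum_vw_v\varphi(v)$. Thus there are $n$ points, and
\begin{equation}\label{eq:identity}
\cD(\varphi)=L(\varphi)+\sum_QF_Q(\varphi)+\frac n{\vol(K)}\int_Kh-\sum_{i=1}^nh(\bx_i).
\end{equation}
For admissible $\varphi$, only the first term remains.

\medskip\noindent\textbf{Step 3: The inequality.} Let $h_\sigma$ be the maximum of $h$ on the $d$-simplex $\sigma$. By concavity, the region under the graph of $h$ contains a cone of height $h_\sigma$ over $\sigma$, so $\int_\sigma h\ge\vol(\sigma)h_\sigma/(d+1)$. The integral term in \eqref{eq:identity} is therefore at least $(d+1)^3\sum_\sigma h_\sigma$. The data points outside $V$ lie on distinct edges, and the points $o_Q$ can be assigned to distinct triangles containing them. Hence
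\[
\sum_{i=1}^nh(\bx_i)+2\sum_Qh(o_Q)\le\Bigl\{\binom{d+1}2+2\binom{d+1}3\Bigr\}\sum_\sigma h_\sigma\le(d+1)^3\sum_\sigma h_\sigma .
\]
Now \eqref{eq:realize} follows from \eqref{eq:abs} and \eqref{eq:identity}.
\end{proof}

Both main theorems will be deduced from the next lemma.

\begin{lemma}\label{lem:frame}
Suppose that a frame of size $m$ in $\R^{d_0}$, and numbers $\lambda\in(0,1]$ and $G\ge1$, satisfy:

\noindent(F1) $L(\varphi)+\sum_Q|F_Q(\varphi)|\ge-\lambda\min_i\bigl(B\bz(\varphi)\bigr)_i$ for every continuous convex $\varphi$;

\noindent(F2) if $\mu(B)>0$, then some admissible $g:K\to[0,G]$ has $L(g)=-\lambda\mu(B)$.

\noindent Then, for each $d\ge d_0$, there are $n=(d+1)^4m$ points in $\R^d$ that encode $B$ with gain $\lambda^2/(2n^2G^2)$.
\end{lemma}

\begin{proof}
For $d=d_0$, combine Propositions~\ref{prop:linear} and~\ref{prop:realize}, noting that $\bz(\varphi)\ge\bm0$ for convex $\varphi$. To increase the dimension by one, replace $K$ and its simplices by pyramids whose common apex $v$ is the new coordinate vector, and keep $L$ and the $F_Q$. Ratios of volumes do not change, and (F1) still holds. For (F2), extend $g$ by $g((1-t)\bx+tv):=(1-t)g(\bx)$.
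\end{proof}

In the frames below, the coordinates of the vertices and the coefficients of $L$ and $F_Q$ are dyadic rationals with $O(b+\log n)$ bits. The weights $w_v$, and hence the coordinates of the data, then have a common denominator with $O(b+\log n)$ bits. The data are obtained from the frame in $O(n)$ operations.

\subsection{Proof of Theorem~\ref{thm:plane}}

Put $A_{ij}:=(1-B_{ij})/2\in[0,1]$, so that
\begin{equation}\label{eq:AB}
(A\bz)_i-\tfrac12\bm1^\top\bz=-\tfrac12(B\bz)_i .
\end{equation}

\noindent\textbf{Step 1: The frame.} Use coordinates $(y,t)$, and let $K:=[-1,N+1]\times[0,2N]$. For $i,j\in[N]$, put
\[
a_{i,-1}:=0,\qquad a_{i0}:=\tfrac14,\qquad a_{ij}:=-\tfrac14A_{ij},\qquad a_{i,N+1}:=0 .
\]
For $-1\le j\le N+1$, define $\gamma_j(t):=j$ at even integers $t$ and $\gamma_j(2i-1):=j+a_{ij}$, and interpolate linearly. At integers $t$, the gaps $l_{tj}:=\gamma_j(t)-\gamma_{j-1}(t)$ lie in $[1/2,5/4]$, and they equal one when $t$ is even. The curves $y=\gamma_j(t)$ and the lines $t\in\mathbb Z$ cut $K$ into trapezoids, which are our quadrilaterals. Split each along a diagonal. All triangles have area at least $1/4$, so we may take $m=8N(N+2)$.

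Let $p_{tj}$ be the slope of the chord of $\varphi(\cdot,t)$ over $[\gamma_{j-1}(t),\gamma_j(t)]$, for $0\le j\le N+1$. For the $j$th trapezoid between the lines $t-1$ and $t$, put
\[
F_Q(\varphi):=\tfrac14l_{tj}l_{t-1,j}(p_{tj}-p_{t-1,j}).
\]
Then $\cE:=\sum_{t,j}|p_{tj}-p_{t-1,j}|\le8\sum_Q|F_Q(\varphi)|$. For $0\le j\le N$, let $z_j:=p_{0,j+1}-p_{0j}$. With $k_j=j$, we have $\bz(\varphi)=\bz:=(z_1,\ldots,z_N)$. Finally, let
\begin{gather*}
\beta_i:=\varphi(-1,2i-2)-2\varphi(-1,2i-1)+\varphi(-1,2i),\\
L(\varphi):=\frac1{80}\Bigl(z_0+2\sum_{i=1}^N\beta_i-\frac12\sum_{j=1}^Nz_j\Bigr).
\end{gather*}
These functionals satisfy the bounds in Definition~\ref{def:frame}.

\medskip\noindent\textbf{Step 2: Condition (F1).} Let $\varphi$ be convex, and put
\[
R_t:=\varphi(N+1,t)-\varphi(-1,t)=\sum_{j=0}^{N+1}p_{tj}l_{tj}.
\]
Replacing every $p_{tj}$ by $p_{0j}$ changes this sum by at most $5\cE/4$. For even $t$, the result is $R_0$. For $t=2i-1$, summation by parts shows that it is
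\[
R_0-\sum_{j=0}^Na_{ij}z_j=R_0-\tfrac14\{z_0-(A\bz)_i\}.
\]
Convexity along the side $y=N+1$ now gives
\[
0\le\beta_i+R_{2i-2}-2R_{2i-1}+R_{2i}\le\beta_i+\tfrac12\{z_0-(A\bz)_i\}+5\cE .
\]
All the $\beta_i$ are non-negative. Hence, for every $i$,
\[
80\Bigl\{L(\varphi)+\sum_Q|F_Q(\varphi)|\Bigr\}\ge z_0+2\beta_i+10\cE-\tfrac12\bm1^\top\bz\ge-\tfrac12(B\bz)_i,
\]
by \eqref{eq:AB}. This is (F1) with $\lambda=1/160$.

\medskip\noindent\textbf{Step 3: Condition (F2).} Let $\bz$ attain $\mu:=\mu(B)>0$, and put $z_0:=\max_i(A\bz)_i=(1-\mu)/2$. Define
\[
g(y,t):=\sum_{j=0}^Nz_j\bigl(y-\gamma_j(t)\bigr)_++\frac12\sum_{i=1}^{N-1}(t-2i)_+ .
\]
This function is continuous, affine on each trapezoid and convex on each strip between consecutive integer values of $t$. Between the curves $\gamma_j$ and $\gamma_{j+1}$, the jump of $\partial g/\partial t$ at $t=2i-1$ is $J_{ij}:=2\sum_{l=0}^ja_{il}z_l$. We have $J_{i,-1}=0$, and for $j\ge0$,
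\[
J_{ij}=\frac12\Bigl(z_0-\sum_{l=1}^jA_{il}z_l\Bigr)\in[0,1/4].
\]
The jump at $t=2i$, for $i\in[N-1]$, is $(1-J_{ij}-J_{i+1,j})/2\ge0$. Thus $g$ is admissible, and $0\le g\le4N^2$. Its second differences on the line $t=0$ are $z_0,\ldots,z_N$, and all its $\beta_i$ vanish. Therefore $L(g)=(z_0-1/2)/80=-\mu/160$.

Lemma~\ref{lem:frame} gives $n=O(N^2)$ and $1/\kappa=O(N^8)$. For the spanning tree, take the path that traverses the lines $t=0,1,\ldots,2N$ in alternating directions, followed by any apexes. The construction then consists of local arithmetic, prefix sums and integer division, so it is in NC.\qed

\subsection{Proof of Theorem~\ref{thm:space}}

We first express the system in terms of a single convex sequence. For $u:\{0,\ldots,S\}\to\R$, write $u''(k):=u(k+1)-2u(k)+u(k-1)$, and let $\ell_k$ be the affine function that agrees with $u$ at $k$ and $k+1$. A \emph{constraint} is a triple $(a,a',c)$, with integers $1\le a<a'\le S-1$ and a real \emph{centre} $c\in(a,a')$. Its \emph{residual} is
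\begin{equation}\label{eq:residual}
R:=\ell_{a-1}(c)-\ell_{a'}(c)=\sum_{k=a}^{a'}(k-c)u''(k).
\end{equation}
Given an integer $H$, we consider two kinds of sets of constraints.
\begin{itemize}
\item In a \emph{short page}, every constraint has $a'-a\le2$, and the intervals $[a-1,a'+1]$ are disjoint.
\item In a \emph{long page}, there are at most $2H$ constraints, all with the same centre $c$. The intervals $[a,a']$ are distinct and satisfy $c-a=a'-c\ge H$.
\end{itemize}
For a collection of pages, let $\cE(u):=\sum\omega|R|$, where the sum is over all their constraints, with $\omega=1$ on short pages and $\omega=1/H$ on long pages.

\begin{lemma}\label{lem:sequence}
In $\tilde O(M)$ operations, one can find a power of two $H=\Theta(M)$, an integer $S=\Theta(H\log H)$ with $S\ge H$, integers $k_0,\ldots,k_N\in[S-1]$, and $P=O(\log H)$ pages whose centres are dyadic with $O(b+\log M)$ bits, such that:

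\noindent(a) if $u''\ge0$ and $z_j=u''(k_j)$ for $j\in[N]$, then $\min_i(B\bz)_i\ge u''(k_0)-C\cE(u)$, where $C$ is a universal constant;

\noindent(b) if $\mu(B)>0$, then some $u$ satisfies $u''\ge0$, $\max_ku''(k)=\tilde O(M)$, $\cE(u)=0$ and $u''(k_0)=\mu(B)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Elementary equations.} Introduce non-negative unknowns $\tau$ and $\chi_i$, and consider the row equations $\frac12\{(B\bz)_i-\chi_i-\tau\}=0$. We express them through equations of the forms
\[
\text{(E1)}\quad c\zeta_1=(1-c)\zeta_2\ \text{ with }c\in(0,1),\qquad\qquad\text{(E2)}\quad3\zeta_1+\zeta_2=\zeta_3 .
\]
A sum $\zeta_1+\zeta_2=\zeta_3$ is expressed by $\frac14\zeta_1=\frac34\tilde\zeta$ and $3\tilde\zeta+\zeta_2=\zeta_3$, with a new unknown $\tilde\zeta$. A product $\xi=c\zeta$ is expressed by $\xi+\tilde\xi=\zeta$ and $c\tilde\xi=(1-c)\xi$. A row equation has the form $\sum_{l=1}^J\beta_l\zeta_l=0$ with $0<|\beta_l|\le1/2$. Introduce the products $\xi_l=|\beta_l|\zeta_l$, and running totals $\sigma_0,\ldots,\sigma_{J-1}$ with $\sigma_J:=\sigma_0$. Impose $\sigma_{l-1}+\xi_l=\sigma_l$ if $\beta_l>0$, and $\sigma_l+\xi_l=\sigma_{l-1}$ otherwise.

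This gives $O(M)$ unknowns and elementary equations. Each row equation is a linear combination, with bounded coefficients, of the elementary equations that it generates, and each unknown occurs a bounded number of times among those. If $\mu(B)>0$, then there is an exact solution with $\tau=\mu(B)$ and all unknowns in $[0,3]$. Indeed, for $\bz$ attaining the margin we have $\sum_l\xi_l\le3/2$ in each row, so we may take $\sigma_0=3/2$.

\medskip\noindent\textbf{Step 2: Short pages.} Let $H=2^h\ge4$ be the least such power of two that is at least the total number of unknowns and elementary equations. Put $S:=120hH-1$. \emph{Slot} $s$ consists of the five integers within distance two of $y(s):=5s+2$. For $o\in\{-1,0,1\}$, we call $y(s)+o$ its \emph{knot of offset $o$}. Give each unknown and each elementary equation its own slot among $0,\ldots,H-1$. Writing $y=y(s)$, label knots and impose constraints as follows.
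\begin{itemize}
\item For an unknown $\zeta$, label all three knots by $\zeta$, and impose $(y-1,y,y-\frac12)$ and $(y,y+1,y+\frac12)$.
\item For (E1), label $y,y+1$ by $\zeta_1,\zeta_2$, and impose $(y,y+1,y+c)$.
\item For (E2), label $y-1,y,y+1$ by $\zeta_1,\zeta_2,\zeta_3$, and impose $(y-1,y+1,y+\frac12)$.
\end{itemize}
By \eqref{eq:residual}, the first pair of residuals vanishes when $u''$ is equal at the three knots. The others vanish when the values of $u''$ satisfy (E1) or (E2). These constraints fit on two short pages. Let $k_0,k_1,\ldots,k_N$ be the middle knots of the slots of $\tau,z_1,\ldots,z_N$.

\medskip\noindent\textbf{Step 3: Long pages.} We next connect knots with the same label. Fix an offset $o$. Let $\pi$ be a permutation of $\{0,\ldots,H-1\}$ that has one cycle for each unknown, consisting of the slots whose knot of offset $o$ carries that label, and that fixes all other slots. By the theorem on permutation networks \citep{benes,waksman}, one can find in $O(H\log H)$ operations permutations $\pi_0=\mathrm{id},\pi_1,\ldots,\pi_{2h-1}=\pi$ such that $\pi_r(j)$ and $\pi_{r-1}(j)$ differ in at most one binary digit, whose position depends only on $r$. Put $\pi_{2h}:=\pi$.

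Let $s_{o,0}=s_{o,2h}=0$. Let the numbers $s_{o,r}$, for $o\in\{-1,0,1\}$ and $0<r<2h$, be the first $3(2h-1)$ positive multiples of $4H$ in some order. The slots $s_{o,r}+(-1)^rj$ with $0\le j<H$ form a \emph{block}. Different blocks are more than $2H$ slots apart, and all lie in $[0,S]$. For each $j$, define a \emph{chain} of knots
\[
k^{(r)}:=y\bigl(s_{o,r}+(-1)^r\pi_r(j)\bigr)+(-1)^ro,\qquad0\le r\le2h .
\]
It runs from $y(j)+o$ to $y(\pi(j))+o$. Each slot outside the block $\{0,\ldots,H-1\}$ is visited by at most one chain, and at most once.

For $r\in[2h]$, let $a<a'$ be the knots $k^{(r-1)}$ and $k^{(r)}$, and let $c_r$ be their midpoint. Impose the constraints $(a,a',c_r)$ and $(a+1,a'-1,c_r)$. Their residuals $R$ and $R'$ satisfy $R-R'=(c_r-a)\{u''(a')-u''(a)\}$, so
\begin{equation}\label{eq:link}
|u''(a')-u''(a)|\le(|R|+|R'|)/H .
\end{equation}
The two knots have opposite offsets. Hence $c_r$ is also the midpoint of the middle knots of their slots, and
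\[
c_r=2+\tfrac52\bigl\{s_{o,r-1}+s_{o,r}+(-1)^r\bigl(\pi_r(j)-\pi_{r-1}(j)\bigr)\bigr\}.
\]
For fixed $(o,r)$, this takes at most three values as $j$ varies. The constraints with the same $o$, $r$ and centre form a long page, since the knots $a$ of different chains are at least five apart. In total, $P\le2+18h$.

\medskip\noindent\textbf{Step 4: Proof of (a).} Give each unknown $\zeta$ the value of $u''$ at the middle knot of its slot. Let $\cE_\zeta$ be the part of $\cE(u)$ that comes from this slot and from the chains whose ends are labelled $\zeta$. These parts are disjoint, so $\sum_\zeta\cE_\zeta\le\cE(u)$. By \eqref{eq:link} and the two short constraints of $\zeta$, the value of $u''$ at any knot labelled $\zeta$ is within $2\cE_\zeta$ of the value of $\zeta$. The error in an elementary equation is therefore at most a constant times the sum of its own absolute residual and the $\cE_\zeta$ of its unknowns. Summing over the equations generated by row $i$ gives $|(B\bz)_i-\chi_i-\tau|\le C\cE(u)$. Since $\chi_i\ge0$, this proves (a).

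\medskip\noindent\textbf{Step 5: Proof of (b).} Take the exact solution from Step~1. We define a sequence $w$ slot by slot. On slot $s<H$, put
\[
w(k):=\frac12\sum_{o=-1}^1\zeta_o\,|k-y(s)-o|,
\]
where $\zeta_o$ is the value of the label at offset $o$, or zero if there is no label. All short constraints then have zero residual.

Consider a chain, and let $\zeta$ be the common value at its ends. For $r\in\{0,2h\}$, at $k^{(r)}$ and its two neighbours we have
\begin{equation}\label{eq:local}
w(k)=\tfrac12\zeta\,|k-k^{(r)}|+A_r(k),
\end{equation}
where $A_r$ is affine and is $O(S)$ on $[0,S]$. For $0<r<2h$, we define $w$ on the slot of $k^{(r)}$ by \eqref{eq:local}, with an affine function $A_r$ to be chosen. By the first expression in \eqref{eq:residual}, both constraints between $k^{(r-1)}$ and $k^{(r)}$ have zero residual if $A_{r-1}(c_r)=A_r(c_r)$. Put $\alpha_1:=A_0(c_1)$, $\alpha_{2h}:=A_{2h}(c_{2h})$ and $\alpha_r:=0$ otherwise, and choose $A_r$ so that $A_r(c_r)=\alpha_r$ and $A_r(c_{r+1})=\alpha_{r+1}$. As $2h\ge4$, the knots $k^{(r-1)}$ and $k^{(r+1)}$ lie in different blocks, so $|c_{r+1}-c_r|\ge H$. Thus $A_r$ exists and is $O(S^2/H)$ on $[0,S]$. Set $w=0$ on all remaining slots. Then $\cE(w)=0$ and $\|w\|_\infty=\tilde O(M)$, and $w''\ge0$ at the three knots of every slot.

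It remains to restore convexity at the ends of the slots. On slot $s$, let $q(k):=2y(s)k-y(s)^2$, which is the tangent to $k^2$ at $y(s)$. Then $q''=0$ at the three knots of each slot, and $q''=5$ at all other points of $[S-1]$. Two tangents to this parabola meet above the midpoint of their points of contact, so $\cE(q)=0$. Since $|w''|\le4\|w\|_\infty$, the sequence $u:=w+\|w\|_\infty q$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
\textbf{Step 1: Drawing a page.} Let $\Sigma$ be the triangle in the $(y,t)$-plane with vertices $(0,0)$, $(S,0)$ and $v:=(0,1)$. We subdivide a copy of $\Sigma$ for each page of Lemma~\ref{lem:sequence}. Regard a long page as one \emph{bundle} of constraints, and each constraint of a short page as a separate bundle.

Consider a bundle with centre $c$ and intervals $[a_1,a_1']\subset\cdots\subset[a_J,a_J']$. Put $t_1:=1/2$ on a short page and $t_i:=1-(J+1-i)/(4H)$ on a long page, with $t_{J+1}:=1$ in both cases. Then $t_i\ge1/2$. The points $m_i:=(1-t_i)(c,0)+t_iv$ lie on the segment from $(c,0)$ to $v=m_{J+1}$. Join $m_i$ to $m_{i+1}$ for $i\in[J]$. For each integer $k\in[a_J,a_J']$, join $(k,0)$ to $m_i$, where $i$ is least such that $k\in[a_i,a_i']$. After treating every bundle, join all remaining integer points of the base to $v$.

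This subdivides $\Sigma$ into cells, each containing exactly one unit segment of the base. For the $i$th constraint of a bundle, the two cells above $[a_i-1,a_i]$ and $[a_i',a_i'+1]$ are convex quadrilaterals with common edge $[m_i,m_{i+1}]$. All other cells are triangles. Split the two quadrilaterals by the diagonals from $m_i$ to $(a_i-1,0)$ and to $(a_i'+1,0)$. A triangle with an edge on the base has area at least $1/4$. The other triangle in the left quadrilateral has area $\frac12(c-a_i+1)(t_{i+1}-t_i)\ge1/8$, and the same bound holds on the right.

\medskip\noindent\textbf{Step 2: The frame.} Use coordinates $(y,t,w)$ on $\R^3$. Let the \emph{spine} be the segment from the origin to $S\be_1$, and put $v_p:=(0,1,p)$ for $p=0,\ldots,2P$. Let $K$ be the convex hull of the spine, $v_0$ and $v_{2P}$; it has volume $SP/3$. The triangles $\Sigma_p:=\{(y,t,pt):(y,t)\in\Sigma\}$ cut $K$ into $2P$ tetrahedral wedges. Draw the $P$ pages on the $\Sigma_p$ with $p$ odd. Triangulate the two wedges adjacent to such a $\Sigma_p$ by taking the cones over its triangles with apexes $v_{p-1}$ and $v_{p+1}$. On $\Sigma_p$ with $p$ even, each adjacent wedge induces the triangulation that joins $v_p$ to all integer points of the spine. We therefore have a triangulation of $K$. The volume of each tetrahedron is a third of the area of its base in $\Sigma$, and so is at least $1/24$. Thus we may take $m=8SP=O(M\log^2M)$.

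For a function $\varphi$ on $K$, let $u(k):=\varphi(k\be_1)$. For the $i$th constraint of a bundle, identify the points $m_i$ with their images in $K$, and let
\[
\nu:=\frac{t_{i+1}\varphi(m_i)-t_i\varphi(m_{i+1})}{t_{i+1}-t_i}
\]
be the linear extrapolation of $\varphi$ from $[m_i,m_{i+1}]$ to $c\be_1$. For its left and right quadrilaterals $Q$ and $Q'$, put
\[
F_Q(\varphi):=\rho\omega\{\ell_{a_i-1}(c)-\nu\},\qquad F_{Q'}(\varphi):=\rho\omega\{\ell_{a_i'}(c)-\nu\},
\]
where $\rho$ is the largest power of two not exceeding $H/(6S)$. These functionals vanish for affine $\varphi$. Their coefficients have absolute sum at most $8\rho$ on a short page, and at most $\rho(2S+1+8H)/H$ on a long page. Both bounds are at most $2$. Take $C\ge1$ in Lemma~\ref{lem:sequence} to be a power of two, and put $\lambda:=\rho/C$ and $L(\varphi):=-\lambda u''(k_0)$.

Since $F_Q-F_{Q'}=\rho\omega R$, we have $\sum_Q|F_Q(\varphi)|\ge\rho\cE(u)$. Condition (F1) now follows from Lemma~\ref{lem:sequence}(a).

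\medskip\noindent\textbf{Step 3: Extending a sequence to a page.} Suppose that $\mu(B)>0$, and take $u$ from Lemma~\ref{lem:sequence}(b). Fix a page. For $k\in[S-1]$, let $\psi_k$ be the affine function on $\Sigma$ that equals $y-k$ on the base and vanishes on the segment drawn from $(k,0)$ in Step~1, before the quadrilaterals were split. On the cell above $[j,j+1]$, define $g_0$ to equal
\[
\Lambda_j:=\sum_{k=1}^ju''(k)\psi_k .
\]
Since $u''(k)\ge0$, this function is continuous and convex across the segment drawn from $(k,0)$.

The only other interior edges are the segments $[m_i,m_{i+1}]$. Across such an edge, the right piece minus the left piece is $\sum_{k=a_i}^{a_i'}u''(k)\psi_k$. Group its terms according to the point $m_l$, with $l\le i$, to which $(k,0)$ is joined. The $l$th group vanishes at $m_l$. It also vanishes at $(c,0)$, by \eqref{eq:residual}, because all residuals of the bundle are zero. Hence every group vanishes on the line through $(c,0)$ and $v$. The slope of the sum in the $y$-direction is $\sum_{k=a_i}^{a_i'}u''(k)\ge0$, so $g_0$ is continuous and convex across $[m_i,m_{i+1}]$ as well.

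It follows that $g_0=\max_j\Lambda_j\ge\Lambda_0=0$ on $\Sigma$. On the base, $g_0$ equals $\sum_ku''(k)(y-k)_+$, whichever page is considered. As $|\psi_k|\le3S$ on $\Sigma$, there is a bound $\Gamma=\tilde O(M^3)$ for all the $|\Lambda_j|$ on all pages.

\medskip\noindent\textbf{Step 4: Extending to $K$.} On the two wedges adjacent to a page $\Sigma_p$, put
\[
g_0\bigl((1-s)\bx+sv_{p\pm1}\bigr):=(1-s)g_0(\bx),\qquad\bx\in\Sigma_p,\ s\in[0,1].
\]
On each wedge, this is the maximum of the affine functions $\Lambda_j(y,t)-\Lambda_j(v)|w-pt|$. It is therefore convex there, with $|\partial g_0/\partial w|\le\Gamma$. The definitions agree on $\Sigma_p$ for even $p$, because they agree on the spine. Hence $g_0$ is continuous on $K$. Let
\[
g:=g_0+\Gamma\sum_{p=1}^{2P-1}|w-pt| .
\]
The added function is affine on each wedge and zero on the spine. It increases the jump of $\partial g/\partial w$ across each interior $\Sigma_p$ by $2\Gamma$, which makes this jump non-negative. Thus $g$ is admissible, takes values in $[0,G]$ with $G=\tilde O(M^3)$, and has $L(g)=-\lambda\mu(B)$. This proves (F2). Since $1/\lambda=O(\log M)$, Lemma~\ref{lem:frame} gives $1/\kappa=\tilde O(M^8)$.
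\end{proof}

\subsection{Proofs of Proposition~\ref{prop:ties} and Theorem~\ref{thm:time}}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $K$, $\Delta$ and $\cD$ refer to the original data, and put $f_0:=1+\log\Delta$. Repeat each point $n'/n$ times. Replace each location $\bx$ of multiplicity $k$ by the points $\bx+(2i-k-1)\rho\be_1/n'$, for $i\in[k]$. These have mean $\bx$ and lie within $\rho$ of it. All the new points are distinct if $2\rho$ is less than the reciprocal of the common denominator of the original coordinates. They still lie in $\R\times[0,\infty)^{d-1}$, and their convex hull $K'$ contains $K$. As $K$ contains a segment of length two in the direction $\be_1$, the set $K'$ lies in a translate of $(1+\rho)K$.

Let $f'$ be the new objective, let $\bphi\in\R^{n'}$ and put $\varphi:=\cef[\bphi]$. By Jensen's inequality and the tangent inequality used for Proposition~\ref{prop:linear},
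\[
f'(\bphi)\ge\frac1n\sum_{i=1}^n\varphi(\bx_i)+\int_Ke^{-\varphi}\ge f_0+\frac{\cD(\varphi)}n .
\]
By \eqref{eq:realize} and (F1), $\bz(\varphi)$ is therefore a solution whenever $f'(\bphi)<f_0$.

Now suppose that $\mu(B)\ge\delta$. Extend the function $g$ of (F2) to $\R^d$ as the maximum of zero and its affine pieces. In both constructions, it is $\Lambda$-Lipschitz in the direction $\be_1$, with $\Lambda=n^{O(1)}$. Evaluate $\log\Delta+sg$ at the new points, with $s=\lambda\mu(B)/(nG^2)\le1$. Comparing with \eqref{eq:step} gives
\[
\min f'\le f_0-\kappa\delta^2+\Lambda\rho+(1+\rho)^d-1 .
\]
There is a power of two $\rho$, with $\log(1/\rho)=O(b+\log(n/\delta))$, for which the points are distinct and this bound is at most $f_0-\kappa\delta^2/2$. Every $(\kappa\delta^2/4)$-minimizer then has $f'(\bphi)<f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Round $\delta$ down to a power of two. For (b), delete any zero columns; there are no zero rows, since the margin is positive. Apply Proposition~\ref{prop:ties} with $n'=n$, run the algorithm with $\epsilon=\kappa\delta^2/4$, and return $\bz(\cef[\bphi])$. The bounds on $n$ and $\kappa$ in Theorems~\ref{thm:plane} and~\ref{thm:space} give (a) and (b).
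\end{proof}

\subsection{Proofs of Theorem~\ref{thm:depth} and Corollary~\ref{cor:P}}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\textbf{Step 1: A linear system for EXP.} Fix a language in EXP and an input of length $k$. \citet{fk} construct a probabilistic polynomial time referee who exchanges private messages with two competing players. Under optimal play, the first player wins with probability at least $3/4$ if the input is in the language, and at most $1/4$ otherwise. The players have perfect recall, so the game has a sequence form \citep{kolmeg,vs}: this probability equals
\[
\max_{\bx\ge\bm0:\,E_1\bx=\be_1}\ \ \min_{\bm y\ge\bm0:\,E_2\bm y=\be_1}\bx^\top U\bm y .
\]
The coordinates of $\bx$ and $\bm y$ are indexed by the players' own histories. The equations say that the empty history has weight one, and that the weights of the possible replies to a message sum to the weight of the preceding history. Thus $E_1,E_2$ have entries in $\{0,\pm1\}$, and feasible vectors have entries in $[0,1]$. An entry of $U$ is the fraction of the referee's random strings for which the game ends with the two given histories and the first player wins. All dimensions are at most a power of two $N=2^{k^{O(1)}}$, and all entries are dyadic with $k^{O(1)}$ bits and computable in space $k^{O(1)}$.

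For feasible $\bx$, backward induction over the second player's histories gives a vector $\bm q$ with $E_2^\top\bm q\le U^\top\bx$ and $q_1=\min_{\bm y}\bx^\top U\bm y$. Each coordinate of $\bm q$ is a sum of distinct coordinates of $U^\top\bx$, and so lies in $[0,N^2]$. If the input is in the language, the system
\begin{equation}\label{eq:game}
\bm0\le\bx\le\bm1,\quad\bm0\le\bm q\le N^2\bm1,\quad E_1\bx=\be_1,\quad E_2^\top\bm q\le U^\top\bx,\quad q_1\ge3/4
\end{equation}
is therefore feasible. Otherwise, the same argument gives a feasible $\bm y$ and a vector $\bm p$ with entries in $[0,N^2]$ such that $E_1^\top\bm p\ge U\bm y$ and $p_1\le1/4$. In that case, if non-negative $\bx,\bm q$ violate no row of \eqref{eq:game} by more than $\varepsilon$, then
\[
\tfrac34-\varepsilon\le q_1=\bm y^\top E_2^\top\bm q\le\bx^\top U\bm y+\varepsilon N\le\bm p^\top E_1\bx+\varepsilon N\le\tfrac14+\varepsilon(N^3+N),
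\]
which is impossible for $\varepsilon=1/(8N^3)$.

Rescale \eqref{eq:game} and apply \eqref{eq:lp}. Repeating rows or columns, which does not change the margin, makes the matrix square. We obtain a matrix $B$ of order $2^{k^{O(1)}}$ with $b=k^{O(1)}$ bits, and a known $\delta=2^{-k^{O(1)}}$, such that $\mu(B)\ge\delta$ if the input is in the language and $B$ has no solution otherwise.

\medskip\noindent\textbf{Step 2: Deciding the language.} Apply Theorem~\ref{thm:plane} and Proposition~\ref{prop:ties}, choosing $n'=2^{k^{O(1)}}$ so large that $n'\ge2^b/\delta$ and $(n')^{-\gamma}\le\kappa\delta^2/4$. The coordinates then have $O(\log n')$ bits. Run the assumed algorithm, and accept if and only if its output satisfies $B\bz(\cef[\bphi])>\bm0$. This decides the language.

The construction of the data is in NC, and so is the final test, because on the axis $\cef[\bphi]$ is a minimum over pairs of data points. By \citet{borodin}, every stage therefore uses working space $k^{O(1)}$. The stages can be composed in space $k^{O(1)}$ by recomputing each intermediate bit when it is needed. Hence the language is in PSPACE.
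\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
Evaluating a circuit of NAND gates is P-complete \citep{ladner}. We use its usual linear description. Number the $N$ nodes in topological order, with the output last, and take unknowns $y_k\in[0,1]$. Fix the input values and require $y_N\ge1$. For a gate $k$ with inputs $i,j$, impose $y_k\ge1-y_i$, $y_k\ge1-y_j$ and $y_k\le2-y_i-y_j$. The system is feasible if the output is one. If $\bm y\ge\bm0$ violates no row by more than $2\varepsilon$, then by induction $y_k$ is within $2\varepsilon(2^k-1)$ of the value of node $k$. For $\varepsilon=2^{-N-2}$, this forces the output to be one. Halve the gate inequalities, apply \eqref{eq:lp}, and make $B$ square. By Theorem~\ref{thm:plane}, the MLE of the resulting data set is uniform exactly when the output is zero.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:exact} and~\ref{prop:beyond}}

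\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Put $D(\bphi):=\phi_2-(\phi_1+\phi_3)/2$. The elements of $E(x)$ are
\[
\bm\alpha=\Bigl(\frac{1-a-x}2,\ a,\ \frac{1-a+x}2\Bigr),\qquad0\le a\le1-|x|,
\]
and the coefficient of $a$ in $\bm\alpha^\top\bphi$ is $D(\bphi)$. Proposition~\ref{prop:linear}(a) gives
\[
f(\bphi)-f(\bar\bphi)\ge\tfrac13D(\bphi)-\tfrac12\min\{D(\bphi),0\}\ge\tfrac16|D(\bphi)| .
\]
Hence the unique minimizer is $\bphi^*=\bar\bphi$.

The recursion for $\theta_t$ gives $\theta_t\sim2/t$ and $\sum_{\tau\le t}1/\theta_\tau=1/\theta_t^2$. Since $\sum_{t\ge1}\E\|\bm r_t\|/t<\infty$, Kronecker's lemma shows that $t^{-1}\sum_{\tau\le t}\|\bm r_\tau\|\to0$ almost surely. Fix an outcome with this property, and suppose for a contradiction that $f(\bphi_t^{(x)})-f(\bphi^*)=o(1/t)$. Then $\bphi_t^{(x)}\to\bar\bphi$ and $D(\bphi_t^{(x)})=o(1/t)$. We have
\[
\bphi_{t+1}^{(y)}=\bphi_{t+1}^{(x)}+\frac{\theta_{t+1}(1-\theta_t)}{\theta_t}\bigl(\bphi_{t+1}^{(x)}-\bphi_t^{(x)}\bigr),
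\]
with a coefficient in $[0,1]$. Therefore $\bphi_t^{(y)}\to\bar\bphi$ and $\delta_t:=D(\bphi_t^{(y)})/(\theta_tu)\to0$.

For both smoothings, the gradient is $\frac13\bm1-\E(2e^{-q}\bm\alpha)$. Here $q$ and $\bm\alpha$ are the value and the minimizer of the inner problem, and the expectation is over $x$ uniform on $[-1,1]$ and, for randomized smoothing, over $\bm Z$. Along our sequence, $2e^{-q}\to1$ uniformly. For Nesterov smoothing, the minimizing $a$ is the projection of $(1-2\delta_t)/3$ onto $[0,1-|x|]$, so $\E a\to5/18$. For randomized smoothing, it is $1-|x|$ if $D(\bm Z)<-\delta_t$ and zero otherwise, so $\E a\to1/4$. Consequently
\[
\nabla\ell_{\theta_tu}(\bphi_t^{(y)})\to c\,(-1,2,-1),\qquad\text{where }c=1/36\text{ or }c=1/24 .
\]
The weighted average $\theta_t^2\sum_{\tau<t}\bm g_\tau/\theta_\tau$ has the same limit, so every coordinate of $\theta_{t+1}\sum_{\tau<t}\bm g_\tau/\theta_\tau$ diverges. Hence $\bphi_t^{(z)}=(\phi_+,\phi_-,\phi_+)$ for all large $t$. As $\sum_t\theta_t=\infty$, the sequence $\bphi_t^{(x)}$ converges to this vector. This contradicts $\bphi_t^{(x)}\to\bar\bphi$.
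\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beyond}]
The functional $\cD$ is invariant under affine changes of coordinates. Let $c_0:=\Psi_0'(y_0)$. The tangent inequalities for $\Psi_0$ and $\Psi_1$ at $y_0$ give
\[
f_\Psi(\bphi)-f_\Psi(y_0\bm1)\ge c_0\cD(\cef[\bphi])/n,
\]
which replaces Proposition~\ref{prop:linear}(a). Now take $g$ from (F2), and put $\phi_i=y_0+sg(\bx_i)$ with $s\ge0$. Every vertex of $\cT$ is a data point, so $\cef[\bphi]=y_0+sg$. By Taylor's theorem, there are constants $c_1,C_1>0$ such that
\[
f_\Psi(\bphi)-f_\Psi(y_0\bm1)\le-c_0s\lambda\mu(B)/n+C_1s^2G^2\qquad\text{whenever }sG\le c_1 .
\]
Taking $s$ to be a sufficiently small constant multiple of $\lambda\mu(B)/(nG^2)$ gives the gain in Lemma~\ref{lem:frame}, up to a constant factor.
\end{proof}

\end{document}
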